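# The Price of Sequential Manifold Selection for Karcher Means of Restricted PSD Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karcher mean of restricted positive semi-definite matrices of size $p$ and rank $K$ depends on a choice of $K$ pivot rows. Chen, Li and Sun (2023) choose them greedily, one eigenvector at a time. We ask how well any deterministic rule of this kind can do. If the $k$th pivot may depend on the first $k+b-1$ eigenvectors, the optimal worst-case conditioning is $\sqrt p\,e^{\Theta(K/b)}$, up to a factor $O(\sqrt b)$, for all $1\le b\le K<p$. The lower bound allows unlimited computation and holds even for $p=K+1$. As a result, exponentially small noise can turn the principal subspace of the Karcher mean through almost a right angle. The same bound shows that every deterministic column-by-column pivoting strategy for Gaussian elimination has exponential growth.

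## 1 Introduction

Low-rank positive semi-definite (PSD) matrices are a common summary of data, and distributed principal component analysis (PCA) requires averaging them. Neuman et al. (2021) gave a dense subset of the rank-$K$ PSD matrices a flat geometry, in which the Karcher mean is an average of log-Cholesky factors. Chen, Li and Sun (2023) bounded the error of this mean and applied their bound to the distributed algorithm LRC-dPCA.

There is one such manifold for each ordered set $I$ of $K$ pivot rows. Let $V\in\mathbb R^{p\times K}$ hold the eigenvectors of the signal, and let $V_I$ be its pivot rows. The error bounds of Chen, Li and Sun need control of $\|V_I^{-1}\|_2$. Their procedure `find_index` therefore builds $I$ one index at a time, choosing the $k$th index from the first $k$ eigenvectors so as to maximize a smallest singular value. Such a rule can run while the eigenvectors are being computed, and its choices remain valid if the rank is later increased. No guarantee is given for it.

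Is there a score that makes this sequential selection safe? If not, how many further eigenvectors must a rule see before it commits to a pivot? With all of $V$ in view, $\|V_I^{-1}\|_2^2\le 1+K(p-K)$ is attainable (Goreinov et al., 1997).

We prove three results. First, if a deterministic rule sees a sliding window of $b$ eigenvectors, the best worst-case value of $\|V_I^{-1}\|_2^2$ lies between $c(p/b)e^{K/(50b)}$ and $p(b+1)e^{K/b}$. Second, rules that process the eigenvectors in panels of width $b$ lose a further factor $\log b$ in the exponent, once $b\gtrsim\log^2K$. Third, these losses are realized by the Karcher mean itself and by the growth factor of Gaussian elimination.

Section 2 recalls the manifolds and defines selection rules. Section 3 states the main theorems, Section 4 applies them, and Section 5 gives an explicit example. Section 6 concludes. The Appendix contains the proofs.

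### 1.1 Related work

**Particular pivoting rules.** Partial pivoting has exponential worst-case growth (Wilkinson, 1961). Applied to an orthonormal basis it is the DEIM rule of Chaturantabut and Sorensen (2010), for which Sorensen and Embree (2016) prove $\|V_I^{-1}\|_2<\sqrt{pK/3}\,2^K$ and construct an exponentially bad input. Khabou et al. (2013) obtain a growth bound of the form $(1+\tau b)^{n/b}$ for a method with panels of width $b$. The closest recent work is Shah and Urschel (2026). They show that randomized partial pivoting can have nearly exponential growth, that finding the best row permutation is NP-hard, and that some randomized row pivoting strategy has polynomial expected growth. The growth lower bounds just cited concern specific rules. We know of no earlier exponential bound that covers all deterministic sequential rules.

**Techniques.** Our upper bound applies the averaging argument of Osinsky (2023), as presented by Cortinovis and Kressner (2024), to a growing set of columns. Our lower bounds are motivated by the exponential ill-conditioning of random triangular matrices (Viswanath and Trefethen, 1998). The added difficulty is that the rule chooses the row order. The row balancing in Lemma 3.4 is similar in spirit to that of Forster (2002). A determinant recursion, which we use for panels, also appears in the analysis of partial pivoting by Spielman and Yu (2026).

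**Notation.** We write $[p]=\{1,\dots,p\}$, and $\mathcal O_{p\times K}$ for the $p\times K$ matrices with orthonormal columns. The rows of $X$ indexed by $S$ form $X_S$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|X^{-1}\|_2=\infty$ for singular $X$. The letters $c,C$ denote positive absolute constants.

## 2 The Manifolds of Restricted PSD Matrices

Let $I=(i_1,\dots,i_K)$ be distinct indices. The manifold $S_I^*(p,K)$ consists of the $p\times p$ PSD matrices of rank $K$ whose rows in $I$ are independent. Each has a unique *reduced Cholesky factor* $N\in\mathbb R^{p\times K}$, meaning that $A=NN^\top$ and $R=N_I$ is lower triangular with positive diagonal. The Karcher mean of $A^1,\dots,A^M$ is $\tilde A=\tilde N\tilde N^\top$. Here $\tilde N$ averages the factors geometrically on the diagonal of $R$ and arithmetically elsewhere (Neuman et al., 2021).

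Write $A=V\Lambda^2V^\top$ with $V\in\mathcal O_{p\times K}$ and $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_K>0)$. Then $N=V\Lambda Q$ for an orthogonal $Q$, so
$$\lambda_K\,\sigma_{\min}(V_I)\le\sigma_{\min}(R)\le\lambda_1\,\sigma_{\min}(V_I).\tag{1}$$

**Definition 2.1 (Selection rules).** A *rule* is any map from $V\in\mathcal O_{p\times K}$ to distinct indices $I(V)=(i_1,\dots,i_K)$. It has *schedule* $l_1\le\dots\le l_K$, where $k\le l_k\le K$, if each $i_k$ depends only on the first $l_k$ columns of $V$.

- A *window rule* of width $b$ has $l_k=\min(k+b-1,K)$.
- A *panel rule* of width $b$ has $l_k=\min(b\lceil k/b\rceil,K)$.

Let $\kappa_b(p,K)$ be the infimum of $\sup_V\|V_{I(V)}^{-1}\|_2$ over window rules of width $b$. Define $\kappa_b^{\rm pan}(p,K)$ likewise for panel rules.

Every panel rule is a window rule of the same width. For fixed $\Lambda$ and fixed tie-breaking, `find_index` is a window rule of width one. So is DEIM.

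## 3 Worst-Case Analysis of Manifold Selection

### 3.1 Window rules

**Theorem 3.1 (Window Rules).** *For all $1\le b\le K<p$,*
$$c\,\frac pb\,e^{K/(50b)}\ \le\ \kappa_b(p,K)^2\ \le\ p\,(b+1)\,e^{K/b}.$$

The upper bound is attained by changing the score in `find_index`.

> **Algorithm 1.** Start from $S=\emptyset$. For $k=1,\dots,K$, let $X$ be the first $l_k$ columns of $V$. Among the $j$ for which $X_{S\cup\{j\}}$ has rank $k$, append to $S$ the first minimizer of $\operatorname{tr}\big[(X_{S\cup\{j\}}X_{S\cup\{j\}}^\top)^{-1}\big]$.

**Lemma 3.2 (Greedy Selection).** *For every schedule, the output $I$ of Algorithm 1 satisfies*
$$p+\|V_I^{-1}\|_F^2\le p\prod_{k=1}^K\Big(1+\frac1{l_k-k+1}\Big).$$

For the lower bound we use a game. Given a $k$-dimensional subspace $\mathcal V\subset\mathbb R^p$ and a set $S$ of $k$ indices, put
$$s(\mathcal V,S)=\min\{\|f_S\|_2:\ f\in\mathcal V,\ \|f\|_2=1\}.$$
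This equals $\sigma_{\min}(W_S)$ for any orthonormal basis $W$ of $\mathcal V$.

The *$(p,K)$ game*, for $p\ge K$, starts from $\mathcal V_0=\{0\}$ and $S_0=\emptyset$. In round $k$ an adversary enlarges $\mathcal V_{k-1}$ by one dimension to $\mathcal V_k$. A player then adds a new index to $S_{k-1}$, forming $S_k$. The adversary *forces* $\kappa$ if it can guarantee $s(\mathcal V_k,S_k)\le1/\kappa$ in some round $k\le K$.

**Lemma 3.3 (Reduction).** *Let $1\le b\le K<p$. If the adversary forces $\kappa$ in the $(\lfloor p/b\rfloor,\lfloor K/b\rfloor)$ game, then every window rule of width $b$ has an input $V$ with $\|V_{I(V)}^{-1}\|_2\ge\kappa$.*

Suppose the adversary adds a vector $u$ vanishing on $S$, and the player picks $i$ with $u_i\ne0$. A vector $f\in\mathcal V$ can be replaced by $f-(f_i/u_i)u$, which is unchanged on $S$ and vanishes at $i$. The adversary wants such vectors to grow.

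Tracking a single vector cannot work when $p$ is polynomial in $K$. The function $t\mapsto\|f-tu\|_1$ is minimized at some breakpoint $f_i/u_i$, so the player can always keep $\|f\|_1$ from increasing. We therefore track several vectors and measure their volume. For $F\in\mathbb R^{n\times d}$, define
$$\Psi(F)=\binom nd^{-1}\sum_{T\subset[n],\,|T|=d}\log|\det F_T|.$$
The key step is that one vector $u$ increases $\Psi$ against every reply.

**Lemma 3.4 (Forced Volume Growth).** *Let $d=40$ and $n\ge n_0=2\cdot10^5$. Let $F\in\mathbb R^{n\times d}$ have rows $F_j$ and satisfy $\Psi(F)>-\infty$. There is $u\in\mathbb R^n$ with no zero entry such that, for every $i\in[n]$, the matrix $F^{(i)}$ with rows $F_j-(u_j/u_i)F_i$, $j\ne i$, satisfies*
$$\Psi(F^{(i)})\ge\Psi(F)+0.407.$$

The gain does not depend on $n$ or on how degenerate $F$ is, so the lemma can be iterated.

**Proposition 3.5 (The Game).** *For all $p\ge K\ge1$, the adversary forces $\kappa$ with $\kappa^2=c\,p\,e^{K/50}$.*

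**Remark 3.6.** Known results show that determinism is essential. Let $V^{(k)}$ be the first $k$ columns of $V$. The laws $\mu_k(S)=\det(V^{(k)}_S)^2$ on $k$-sets increase stochastically in $k$ (Lyons, 2003, Theorem 6.2). Hence $\mu_{k-1}$ and $\mu_k$ have a nested coupling that depends only on $V^{(k)}$. Following these couplings gives a randomized rule of width one with $I\sim\mu_K$. For each fixed $V$ it satisfies $\mathbb E\|V_I^{-1}\|_2^2\le1+K(p-K)$ (Cortinovis and Kressner, 2024, Corollary 3.1). Compare Shah and Urschel (2026).

### 3.2 Panel rules

The last pivots of a panel are chosen with few columns in reserve, and this has an unavoidable cost.

**Theorem 3.7 (Panel Rules).** *Let $K<p$ and $L=\lfloor K/(2b)\rfloor\ge2$. Then*
$$\Big\lfloor\frac pK\Big\rfloor\Big(\frac{c\,b}{\log L}\Big)^{(L-1)/2}\le\ \kappa_b^{\rm pan}(p,K)^2\ \le\ p\,(b+1)^{\lceil K/b\rceil}.$$

Apart from the prefactors, both sides are $b^{\Theta(K/b)}$ when $b\ge C\log^2K$.

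**Remark 3.8.** Suppose $p$ is polynomial in $K$. By Theorems 3.1 and 3.7, window rules can guarantee polynomial conditioning exactly when $b=\Omega(K/\log K)$. Panel rules can do so exactly when $b=\Omega(K)$, that is, when the number of panels is bounded.

## 4 Applications

### 4.1 Stability of the Karcher mean

Consider the signal-plus-noise model $A^m=(N+E^m)(N+E^m)^\top$ of Chen, Li and Sun. The next lemma shows that $\sigma_{\min}(R)$ is the noise level at which the mean breaks down. Part (a) is a quantitative form of their perturbation argument.

**Lemma 4.1 (Stability Radius).** *Let $A=V\Lambda^2V^\top\in S_I^*(p,K)$ have factor $N$, and put $\sigma=\sigma_{\min}(N_I)$.*

*(a) If $\epsilon=\max_m\|E^m\|_F\le\sigma/2$, then all $A^m$ lie in $S_I^*(p,K)$ and $\|\tilde N-N\|_F\le6\lambda_1\epsilon/\sigma$.*

*(b) Let $M=2$ and $E^1=0$. There is $E^2$ with $\|E^2\|_F=2\sigma$ such that $A^2\in S_I^*(p,K)$, the $K$th eigenvalue of $\tilde A$ is at most $\sigma^2$, and the range of $\tilde A$ contains a unit vector $y$ with $\|V^\top y\|_2\le\sigma/\lambda_K$.*

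Combining part (b) with (1) and Theorem 3.1 gives the following.

**Corollary 4.2.** *Fix $\Lambda$ with distinct entries in $[1,2]$ and a window rule of width $b$, which may depend on $\Lambda$. Put $\delta=C\sqrt{b/p}\,e^{-K/(100b)}$. There is $V$ such that either $A=V\Lambda^2V^\top$ lies outside the selected manifold, or noise of norm at most $2\delta$ produces a Karcher mean whose top $K$ eigenspace contains a unit vector $y$ with $\|V^\top y\|_2\le\delta$.*

Since $A^1=A$ here, the corollary also covers running the rule on the first machine's eigenvectors, as Chen, Li and Sun suggest. In the other direction, Algorithm 1 always gives $\sigma\ge\{p(b+1)\}^{-1/2}e^{-K/(2b)}$ for such $\Lambda$.

### 4.2 Gaussian elimination

The growth factor is the largest absolute entry arising during elimination, divided by the largest absolute entry of the input.

**Corollary 4.3.** *Let $b<n$. Consider any deterministic row pivoting strategy for $n\times n$ matrices whose $k$th pivot row is determined by the first $k+b-1$ columns. On some orthogonal matrix it either meets a zero pivot or has growth factor at least $c\sqrt{n/b}\,e^{n/(100b)}$. If it works in panels of width $b$, the same holds with the bound $(cb/\log L)^{(L-1)/4}$, provided $L=\lfloor(n-1)/(2b)\rfloor\ge2$.*

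Thus no deterministic replacement for the largest-entry rule removes the exponential growth of partial pivoting without looking at later columns. For $C\log^2n\le b\le(n-1)/4$, the exponent $(n/b)\log b$ of Khabou et al. (2013) has the best possible order among deterministic panel methods.

## 5 An Explicit Example

When $p$ is exponentially large in $K$, a Haar basis built against the rule gives nearly exact constants.

**Proposition 5.1 (Large Dimension).** *For $p>2^{K-1}$,*
$$4^{K-1}\Big\lfloor\frac{p-1}{2^{K-1}}\Big\rfloor\le\kappa_1(p,K)^2\le p\,(2^K-1).$$

For fixed $K$ and $p\to\infty$, Algorithm 1 is therefore within a factor $\sqrt2$ of the best rule of width one. The table evaluates these bounds, together with the non-sequential bound $\sqrt{1+K(p-K)}$.

| $p$ | $K$ | $\kappa_1$ at least | $\kappa_1$ at most | Non-sequential, at most |
|---|---|---|---|---|
| $100$ | 5 | 39 | 56 | 22 |
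| $2^{10}+1$ | 10 | 724 | 1,024 | 101 |
| $2^{20}+1$ | 20 | 741,455 | 1,048,576 | 4,580 |

## 6 Concluding Remarks

No choice of score makes deterministic sequential manifold selection safe in the worst case. When $K$ is known in advance, LRC-dPCA should select its manifold from all $K$ eigenvectors, for example by Algorithm 1 with $b=K$.

Some gaps remain. The constant $c$ in Theorem 3.1 is very small, and we have not determined the exact exponential rate when $p$ is polynomial in $K$. For panels with $1\ll b\ll\log^2K$, our exponents may differ by a factor up to $\log b$. Finally, Corollary 4.2 concerns worst-case signals and noise. It is not a sample complexity bound for LRC-dPCA, and it does not conflict with the theorems of Chen, Li and Sun, which assume that $\|R^{-1}\|_2$ is bounded.

# APPENDIX

## A Proof of Lemma 3.2

Let $\tau_k$ be the minimum attained at step $k$, with $\tau_0=0$. At step $k$ we have $|S|=k-1$. Adding columns increases $X_SX_S^\top$ in the PSD order. Hence $X_S$ has full row rank, and
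$$\tau:=\operatorname{tr}\big[(X_SX_S^\top)^{-1}\big]\le\tau_{k-1}.$$

Write the $j$th row of $X$, as a column vector, in the form $x_j=X_S^\top a_j+r_j$ with $X_Sr_j=0$. The index $j$ is admissible exactly when $r_j\ne0$. By block inversion, its score is
$$\tau+\frac{1+\|a_j\|_2^2}{\|r_j\|_2^2}.$$
Since $\sum_jx_jx_j^\top$ is the identity, $\sum_j\|a_j\|_2^2=\tau$ and $\sum_j\|r_j\|_2^2=l_k-k+1$. Some admissible $j$ therefore has score at most $\tau+(p+\tau)/(l_k-k+1)$. Thus
$$p+\tau_k\le(p+\tau_{k-1})\Big(1+\frac1{l_k-k+1}\Big).$$
Iterate, and note that $\tau_K=\|V_I^{-1}\|_F^2$. ∎

## B Proof of Lemma 3.3

*Step 1: completing the input.* Suppose we have fixed the first $l\le K$ columns $W$ of the input. Suppose also that a unit vector $y$ is supported on indices already determined by $W$, and that $\|W^\top y\|_2\le1/\kappa$.

The space orthogonal to $W$ and $y$ has dimension at least $p-l-1\ge K-l$. Take the remaining columns of $V$ from it. The rule's earlier choices are unchanged, so $y$ is supported on $I=I(V)$. Then $\|V_I^\top y_I\|_2=\|W^\top y\|_2\le1/\kappa$, and $\|V_I^{-1}\|_2\ge\kappa$.

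*Step 2: parallel games.* Take $b$ disjoint blocks of $\lfloor p/b\rfloor$ coordinates and run one game on each. Each move of the adversary is appended to the input as a unit column, supported on its block and orthogonal to the earlier columns.

Begin with the first move of every game, which gives $b$ columns. Whenever the rule selects an index in a block, treat it as the player's reply there. Unless that game is now won, append the adversary's next move in it. At the $k$th selection, exactly $k+b-1$ columns are fixed and every game awaits a reply. No game uses more than $\lfloor K/b\rfloor$ columns, so the total never exceeds $K$.

If the rule selects an index $i$ outside all blocks, apply Step 1 with $y=e_i$. Otherwise some game is eventually won. Its columns, restricted to its selected rows, form a square matrix with smallest singular value at most $1/\kappa$. Let $y$ be a corresponding left singular vector, extended by zero. The columns of the other games are orthogonal to $y$, so Step 1 applies. ∎

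## C Proof of Lemma 3.4

*Step 1: balancing the rows.* All $d\times d$ minors of $F$ are nonzero. Let $\psi_i$ be the average of $\log|\det F_T|$ over the $d$-sets $T$ containing $i$. The mean of the $\psi_i$ is $\Psi(F)$, so the numbers
$$r_i=\frac{n-1}{n}\big(\psi_i-\Psi(F)\big)$$
sum to zero. Put $u_j=e^{r_j}\xi_j$, where the $\xi_j$ are independent and uniform on $[-1,1]$. Almost surely no $u_j$ is zero.

*Step 2: the change in $\Psi$.* Fix $i$ and a $d$-set $T\not\ni i$. By multilinearity of the determinant,
$$u_i\det F^{(i)}_T=u_i\det F_T+\sum_{j\in T}w_j\xi_j,\qquad w_j=\pm e^{r_j}\det F_{(T\setminus\{j\})\cup\{i\}},$$
with deterministic signs. Divide this quantity by $\|w\|_2$ and call the result $Z_{i,T}$. Using $|u_i|\le e^{r_i}$ and the AM–GM inequality for the $w_j^2$, we get
$$\log|\det F^{(i)}_T|\ge\log|Z_{i,T}|+\tfrac12\log d+\frac1d\sum_{j\in T}\log|w_j|-r_i.\tag{2}$$

Now average over $T$. If $T$ is uniform and $j$ is uniform in $T$, then $j$ is uniform on $[n]\setminus\{i\}$, and $(T\setminus\{j\})\cup\{i\}$ is a uniform $d$-set containing $i$. The last two terms of (2) therefore average to
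$$-\frac{r_i}{n-1}+\psi_i-r_i=\Psi(F),$$
whatever the value of $i$. Let $Y_{i,T}=-\log(\sqrt2\,|Z_{i,T}|)$, and let $\bar Y_i$ be its average over $T$. We have shown that
$$\Psi(F^{(i)})\ge\Psi(F)+\tfrac12\log(d/2)-\bar Y_i.\tag{3}$$

*Step 3: all replies at once.* Ball (1986) proved that every hyperplane section of the unit cube has volume at most $\sqrt2$. Equivalently, $\sum_ja_j\xi_j$ has density at most $1/\sqrt2$ for every unit vector $a$.

Condition on $\xi_i$. Then $Z_{i,T}$ is a translate of such a sum, so $\mathbb P(Y_{i,T}>x\mid\xi_i)\le e^{-x}$. Hence
$$\mathbb E[e^{\theta Y_{i,T}}\mid\xi_i]\le(1-\theta)^{-1},\qquad0<\theta<1.$$
Variables $Y_{i,T}$ with disjoint sets $T$ are conditionally independent.

We use the blocking argument of Hoeffding (1963). Let $q=\lfloor(n-1)/d\rfloor$. Then $q\bar Y_i$ is the average of $\sum_{t=1}^qY_{i,T_t}$ over all $q$-tuples of disjoint $d$-subsets of $[n]\setminus\{i\}$. By Jensen's inequality, $\mathbb Ee^{\theta q\bar Y_i}\le(1-\theta)^{-q}$. Markov's inequality with $\theta=0.09/1.09$ gives
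$$\mathbb P(\bar Y_i>1.09)\le(1.09\,e^{-0.09})^q\le e^{-0.0038q}.$$
For $n\ge n_0$ we have $q\ge n/40-1$ and $ne^{-0.0038q}<1$. So some realization with no zero entry has $\bar Y_i\le1.09$ for all $i$. Since $\frac12\log20-1.09>0.407$, the lemma follows from (3). ∎

## D Proof of Proposition 3.5 and Theorem 3.1

Playing the all-ones vector in round one forces $\kappa^2=p$. If $K<d$ or $p<n_0+d$, then $K$ is bounded and this suffices. Otherwise put $k=\min(K,p-n_0)\ge d$.

*Step 1: the first $d$ rounds.* In round $t\le d$, let $\mathcal V_t$ consist of the polynomials of degree less than $t$, evaluated at the points $j/p$, $j\in[p]$. Let the columns of $\Phi\in\mathbb R^{p\times d}$ be the Lagrange basis of $\mathcal V_d$ for the nodes $S_d$. Let $F$ consist of the $n=p-d$ unselected rows of $\Phi$. By the Vandermonde formula,
$$|\det F_T|=\frac{\Delta(T)}{\Delta(S_d)}\ge\Delta(T),\qquad\Delta(T)=\prod_{j<j'\text{ in }T}\frac{j'-j}{p}.$$
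From a fixed unselected index, the sorted distances to the other $n-1$ are at least $\frac12,\frac22,\dots,\frac{n-1}2$. Their geometric mean is at least $(n-1)/(2e)\ge p/(4e)$. Therefore $\Psi(F)\ge-\binom d2\log(4e)$.

*Step 2: rounds $d+1$ to $k$.* At least $n_0$ rows are unselected in each of these rounds. Play the vector $u$ of Lemma 3.4, extended by zero on the selected rows. After the reply $i$, replace $\Phi$ by $\Phi-u\Phi_i/u_i$. The unselected rows of $\Phi$ then form $F^{(i)}$.

Because $u_i\ne0$, restriction to the selected rows remains injective on the current subspace. Each new $u$ is therefore outside that subspace, and the move is legal. The columns of $\Phi$ stay in the subspace, and its selected rows consist of an identity matrix and zero rows.

*Step 3: conclusion.* After round $k$ we have $\Psi(F)\ge0.407k-C$, and $F$ has $n=p-k$ rows. The inequalities of Hadamard and Jensen give
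$$\Psi(F)\le\frac dn\sum_j\log\|F_j\|_2\le\frac d2\log\frac{\|F\|_F^2}{n}.$$
So some column $f$ of $\Phi$ has $\|f_{S_k}\|_2=1$ and
$$\|f\|_2^2\ge\frac nd\,e^{2\Psi(F)/d}\ge c\,(p-k)\,e^{0.0203k}.$$
Now $k\ge K-n_0$ and $p-k\ge p/(K+1)$, while $e^{0.0203K}/(K+1)\ge c\,e^{K/50}$. This proves Proposition 3.5.

Lemma 3.3 now gives the lower bound of Theorem 3.1. For the window schedule, the product in Lemma 3.2 equals $(b+1)(1+1/b)^{K-b}\le(b+1)e^{K/b}$, which gives the upper bound. ∎

## E Proof of Theorem 3.7

Each panel contributes at most $b+1$ to the product in Lemma 3.2. This gives the upper bound.

For the lower bound, put $h=\log(2eL)\le4\log L$. Taking $K$ columns that are constant on disjoint supports of size $\lfloor p/K\rfloor$ shows that $(\kappa_b^{\rm pan})^2\ge\lfloor p/K\rfloor$. This suffices when $b<4h$. Otherwise set, for this proof only,
$$d=\lceil2\sqrt{bh}\rceil\le b,\qquad n=2Lb\le K.$$
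Let $G_1,\dots,G_L$ be independent $n\times b$ standard Gaussian matrices.

*Step 1: a fixed sequence of replies.* Fix disjoint $b$-sets $S_1,\dots,S_L\subset[n]$. Let $\bar G_t$ be $G_t$ with the rows in $S_1\cup\dots\cup S_{t-1}$ set to zero. Let $\Phi^1$ be the first $d$ columns of $G_1$, and for $t\ge2$ define
$$U_t=(G_t)_{S_t},\qquad X_t=U_t^{-1}\Phi^{t-1}_{S_t},\qquad\Phi^t=\Phi^{t-1}-\bar G_tX_t.$$
Then $\Phi^L$ agrees with $\Phi^1$ on $S_1$ and vanishes on $S_2\cup\dots\cup S_L$.

Let $\mathcal F_t$ be generated by the rows in $S_1\cup\dots\cup S_t$ of all the Gaussian matrices. The matrix $X_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the other rows of $\Phi^t$ are independent $\mathcal N(0,\Gamma_t)$, where
$$\Gamma_t=\mathrm{Id}_d+\sum_{s=2}^tX_s^\top X_s.$$
Thus $\Phi^{t-1}_{S_t}=H_t\Gamma_{t-1}^{1/2}$, where $(U_t,H_t)$ is a standard Gaussian matrix independent of $\mathcal F_{t-1}$. By Sylvester's identity,
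$$\omega_t:=\frac{\det\Gamma_{t-1}}{\det\Gamma_t}=\frac{\det(U_tU_t^\top)}{\det(U_tU_t^\top+H_tH_t^\top)}.$$

The $\omega_t$ are independent Wilks statistics. Each is distributed as a product of independent $\mathrm{Beta}(j/2,b/2)$ variables, $j=1,\dots,d$ (Anderson, 2003, Section 8.4). Hence
$$\mathbb E\,\omega_t^d=\prod_{j=1}^d\prod_{r=0}^{d-1}\frac{j+2r}{j+b+2r}\le(3d/b)^{d^2}.$$
Apply Markov's inequality to $\prod_{t\ge2}\omega_t^d$. Outside an event of probability $e^{-d^2(L-1)}\le e^{-2Lbh}$,
$$\|\Gamma_L\|_2\ge(\det\Gamma_L)^{1/d}\ge\Big(\frac b{3ed}\Big)^{L-1}.\tag{4}$$

Let $x$ be an $\mathcal F_L$-measurable top unit eigenvector of $\Gamma_L$, and put $f=\Phi^Lx$. Given $\mathcal F_L$, the $Lb$ unselected entries of $f$ are independent $\mathcal N(0,\|\Gamma_L\|_2)$. We use the Chernoff bound $\mathbb P(\chi_\nu^2\le\eta\nu)\le(e\eta)^{\nu/2}$. Outside a further event of probability $e^{-2Lbh}$,
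$$\|f\|_2^2\ge e^{-1-4h}Lb\,\|\Gamma_L\|_2.\tag{5}$$
On $S=S_1\cup\dots\cup S_L$ we have $\|f_S\|_2\le\|G_1\|_2$.

*Step 2: all sequences of replies.* There are at most $\binom nb^L\le e^{Lbh}$ sequences. So (4) and (5) hold for all of them with probability at least $1-2e^{-Lbh}>1/2$. Also $\mathbb E\|G_1\|_2\le\sqrt n+\sqrt b$ (Vershynin, 2012, Theorem 5.32), so $\|G_1\|_2\le5\sqrt{Lb}$ with probability above $1/2$.

Fix a realization with both properties in which every $b\times b$ minor of every $G_t$ is nonzero. Using $d\le3\sqrt{bh}$ and $L\le2^{L-1}$, we obtain for every sequence
$$\frac{\|f\|_2^2}{\|f_S\|_2^2}\ge\frac{(2eL)^{-4}}{25e}\Big(\frac b{3ed}\Big)^{L-1}\ge\Big(\frac{cb}{\log L}\Big)^{(L-1)/2}.\tag{6}$$

*Step 3: the input.* Embed $\mathbb R^n$ in $\mathbb R^p$ by repeating each coordinate $\lfloor p/n\rfloor$ times and padding with zeros. As panel $t$, reveal the embedded columns of $\bar G_t$, orthonormalized together with the earlier columns. Here $S_1,\dots,S_{t-1}$ record the coordinates whose copies the rule has selected.

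If the rule selects a padding row or two copies of one coordinate, then $s(\mathcal V,S)=0$ at the end of that panel, and we stop. Otherwise the selected rows of $(\bar G_1,\dots,\bar G_t)$ form an invertible block triangular matrix, so the next panel adds $b$ dimensions.

After $L$ panels, the embedding multiplies the ratio in (6) by $\lfloor p/n\rfloor\ge\lfloor p/K\rfloor$, and this product is a lower bound for $s(\mathcal V,S)^{-2}$. In either case, apply Step 1 of Appendix B to a left singular vector for the smallest singular value. ∎

## F Proof of Lemma 4.1

Order the rows so that $N=\binom RB$.

*(a)* Fix $m$ and put $\eta=2\epsilon/\sigma\le1$. For $t\in[0,1]$, the matrix $R+tE_I^m$ has smallest singular value at least $\sigma/2$. It therefore factors smoothly as $R_tQ_t$, where $R_t$ is lower triangular with positive diagonal, $Q_t$ is orthogonal, and $Q_0$ is the identity. Differentiating gives
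$$R_t^{-1}E_I^mQ_t^\top=R_t^{-1}\dot R_t+\dot Q_tQ_t^\top.$$
The left side has Frobenius norm at most $\eta$. On the right, the first term is lower triangular and the second is skew-symmetric. Comparing entries above the diagonal gives $\|\dot Q_t\|_F\le\sqrt2\eta$. Comparing diagonals shows that the vector $(\log(R_t)_{jj})_j$ moves with speed at most $\eta$.

The factor of $A^m$ is $N^m=(N+E^m)Q_1^\top$. Since $\sigma\le\lambda_1$,
$$\|N^m-N\|_F\le\epsilon+\sqrt2\eta\lambda_1\le2\eta\lambda_1.$$
So the arithmetically averaged entries of $\tilde N-N$ have Euclidean norm at most $2\eta\lambda_1$. The remaining entries are $R_{jj}(e^{\theta_j}-1)$ with $\|\theta\|_2\le\eta\le1$, and they obey the same bound. Hence $\|\tilde N-N\|_F\le2\sqrt2\eta\lambda_1\le6\lambda_1\epsilon/\sigma$.

*(b)* Choose unit vectors with $Rz=\sigma y_0$ and $R^\top y_0=\sigma z$. Put $y=\binom{y_0}0$, $E^2=-2\sigma yz^\top$ and $H=\mathrm{Id}_K-2zz^\top$. Then $N+E^2=\binom{RH}B$, so $A^2$ has reduced Cholesky factor $\binom R{BH}$. The two factors share the block $R$, and therefore
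$$\tilde N=\binom{R}{B(\mathrm{Id}_K-zz^\top)},\qquad\tilde Nz=\sigma y.$$
Thus $y$ lies in the range of $\tilde A$, and the $K$th eigenvalue of $\tilde A$ is at most $\sigma^2$. Finally, $\lambda_K\|V^\top y\|_2\le\|N^\top y\|_2=\sigma$. ∎

## G Proof of Corollary 4.3

Complete each $V\in\mathcal O_{n\times(n-1)}$ to the unique orthogonal matrix of determinant one. We may assume that the strategy meets no zero pivot on these matrices. Its first $n-1$ pivot rows define a window or panel rule $I(V)$.

The last pivot is $\pm1/\det V_I$. All singular values of $V_I$ are at most one, so this pivot has absolute value at least $\|V_I^{-1}\|_2$. The entries of the input are at most one in absolute value. Apply Theorems 3.1 and 3.7 with $p=n$ and $K=n-1$. ∎

## H Proof of Proposition 5.1

The upper bound is Lemma 3.2 with $l_k=k$.

For the lower bound, put $q=\lfloor(p-1)/2^{K-1}\rfloor$. In round one play the all-ones vector $f$. After the reply, choose a set $J$ of $q2^{K-1}$ unselected indices.

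In each later round, play a vector $u$ equal to $1$ on half of $J$, to $-1$ on the other half, and to zero elsewhere. If the reply $i$ is outside $J$, then $u$ vanishes on the selected set and $s=0$. Otherwise replace $f$ by $f-(f_i/u_i)u$. This vector vanishes on the half containing $i$ and doubles on the other half, which becomes the new $J$.

After round $K$ we have $\|f_{S_K}\|_2=1$, and $f=2^{K-1}$ on $q$ coordinates. The adversary thus forces $\kappa^2=4^{K-1}q$, and Lemma 3.3 completes the proof. ∎
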